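# Less Greedy Equivalence Search Can Need Exponentially More Samples Than GES

Claude

*Autonomous unpublished manuscript*

## Abstract

Less Greedy Equivalence Search (LGES) modifies Greedy Equivalence Search (GES) by refusing to join two variables once the score suggests that they are conditionally independent. In simulations, this veto improves accuracy. We show that the improvement cannot be turned into a general guarantee, even up to polynomial factors in the sample size.

We construct linear-Gaussian models on $p$ variables, with maximum degree four and positive weights that vary freely over fixed intervals. Their variances grow exponentially, but no paths cancel. With high probability, GES recovers the true equivalence class from polynomially many samples under BIC, and from $O(\log p)$ samples under a penalty of order $\log p$. With the same score, LGES with ConservativeInsert misses $p/8$ edges from that sample size up to $3^{p/2}$.

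On a related graph, every data-independent way of choosing SafeInsert's DAG fails with probability at least $1/3-1/p$, again up to an exponential sample size. Adding a better independence test to the veto does not remove the gap. The exponential order is tight: for DAGs with $O(p)$ edges and independent random parameters of bounded range and density, $2^{O(p)}$ samples suffice for LGES with SafeInsert.

## 1 Introduction

The goal of causal discovery is to recover a causal graph from data. Observations generally determine only the graph's Markov equivalence class (MEC). Greedy Equivalence Search (GES) [2] looks for this class by making the single-edge changes that most improve a score. It is correct in the sample limit, but with finite samples it tends to add too many edges [10].

Ejaz and Bareinboim [4] address this with Less Greedy Equivalence Search (LGES). If one way of inserting an edge lowers the score, LGES reads this as evidence of a conditional independence and discards the other ways as well. We call this a *veto*. Their SafeInsert strategy consults one directed acyclic graph (DAG) in the current MEC, and ConservativeInsert consults all of them. They prove the first asymptotically correct, and report up to a two-fold reduction in structural error for the second. They give no finite-sample guarantee, and they leave the choice of SafeInsert's DAG to future work.

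A natural next step would be to prove that LGES is never much worse than GES: if GES succeeds with $n$ samples on $p$ variables, then LGES succeeds with $\mathrm{poly}(n,p)$. Carefully tuned cancellations are an obvious threat to such a theorem. One might still expect it for sparse graphs with bounded, untuned weights, perhaps after choosing a better DAG or a better test.

We show that it is false even there. All results concern linear-Gaussian models and penalized likelihood scores.

1. **An exponential separation.** In Sec. 3, we give models of maximum degree four, with parameters inside the ranges simulated in [4]. GES is exact with $O(\log p)$ samples for a suitable penalty, and with polynomially many under BIC (Thm. 1). ConservativeInsert misses $p/8$ edges at exponentially large sample sizes (Thm. 2). A version of the failure survives the restarts of LGES+ (Prop. 2).
2. **Limits on repairing the veto.** In Sec. 4, we show that no data-independent choice of DAG protects SafeInsert (Thm. 3). More generally, consider any rule that vetoes a pair only when some insertion for it fails to raise the score. Its failure probability is essentially at least the probability with which it is guaranteed to catch an exact independence (Thm. 4).
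3. **A matching upper bound.** For DAGs with $O(p)$ edges and independent random parameters of bounded range and density, LGES with SafeInsert is exact with $2^{O(p)}$ samples (Thm. 5).

The lower bounds rely on variances that grow exponentially along a directed path. Appendix A discusses related work, Appendix B discusses limitations, and Appendix C contains the proofs.

## 2 Background

**Notation.** We observe $n$ independent samples from a centered linear-Gaussian model on $p$ variables. We write $\rho(A,B\mid\mathbf S)$ for a partial correlation. The conditional mutual information is
$$I(A;B\mid \mathbf S)=\varphi\big(\rho^2(A,B\mid\mathbf S)\big),\qquad \varphi(x)=-\tfrac12\log(1-x).$$
Hats denote sample versions. The *family* of a vertex consists of the vertex and its parents.

**Score and operators [2, 5].** The score of a DAG is its maximized log-likelihood minus a penalty $\lambda$ per edge. The Bayesian information criterion (BIC) has $\lambda=\frac12\log n$. An Insert, Delete or Turn operator picks a DAG in the current MEC and adds, removes or reverses one edge without creating a cycle. The search then moves to the MEC of the result.

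We write $(A\to B\mid\mathbf S)$ for the insertion of $A\to B$ into a DAG in which $B$ has parents $\mathbf S$. It changes the score by $n\hat I(A;B\mid\mathbf S)-\lambda$. We call $I(A;B\mid\mathbf S)$ its *gain*.

**Veto rules [4].** A veto rule sees the current MEC and the data, and may use fresh randomness. It *retains* some ordered non-adjacent pairs and *discards* the others. It then offers the best score-increasing insertion for a retained pair, if there is one.

- GES retains every pair.
- SafeInsert picks one DAG in the MEC. It retains $(A,B)$ if adding $A\to B$ to that DAG is valid and raises the score.
- ConservativeInsert discards $(A,B)$ if some valid $(A\to B\mid\mathbf S)$ lowers the score. Its pseudocode in [4] also applies the SafeInsert check. Our results cover both versions.

**Definition 1 (Admissible search).** A veto rule is *admissible* if, whenever all valid insertions between two variables raise the score, it retains an ordering of the two that has a valid insertion. An *admissible search* starts from the empty graph. It applies insertions offered by an admissible rule, and score-increasing deletions and turns, until none is available.

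All three rules are admissible. In the runs behind our lower bounds, no deletion or turn ever raises the score. The order of phases is therefore irrelevant. Statements about GES also hold for XGES-0 [10], and lower bounds for LGES also hold for LGES-0 [4].

## 3 The cost of a veto

### 3.1 Where the discarded gain goes

Changing the representative DAG moves gain between pairs while preserving a total.

**Proposition 1 (Conservation of gain).** *Let $\tau$ be a connected component of the undirected edges of an MEC, and let $X$ be neither in $\tau$ nor a parent of $\tau$. Then $\sum_{B\in\tau}I(X;B\mid \mathrm{Pa}^{\mathcal G}_B)$ is the same for every DAG $\mathcal G$ in the MEC.*

This settles a question in [4, Ex. 2], which asks whether $I(X_1;Z)$ or $I(X_1;Y)$ is the larger gain when $X_1\perp Y\mid Z$. The first is larger by $I(X_1;Z\mid Y)$, which is positive under faithfulness. The same accounting shows how a veto can do harm.

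**Example 1.** Let the true DAG have edges $W\to U$, $W\to Y$, $U\to Y$ and $X\to Y$, all with positive weights. Suppose the search has found the undirected triangle on $W,U,Y$, and $X$ is still isolated. Put
$$g=I(X;Y\mid W,U),\quad g_W=I(X;Y\mid W),\quad g_U=I(X;Y\mid U),\quad \delta=I(X;Y).$$
Since $X$ is independent of $(W,U)$, the chain rule gives these gains.

| Order of the triangle | $X\to W$ | $X\to U$ | $X\to Y$ |
|---|---|---|---|
| $W,U,Y$ | $0$ | $0$ | $g$ |
| $W,Y,U$ | $0$ | $g-g_W$ | $g_W$ |
| $Y,W,U$ | $g_W-\delta$ | $g-g_W$ | $\delta$ |

The other three orders follow by exchanging $W$ and $U$. As $\mathrm{Var}(W)$ grows, $\delta$ tends to zero, while the other nonzero entries have positive limits.

GES takes the largest entry, which is the true edge. Every column contains $0$ or $\delta$, so ConservativeInsert discards all three pairs until $\delta$ becomes detectable. If SafeInsert picks the last row, it discards the true edge and retains both false ones. ∎

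### 3.2 A family of hard models

To obtain a separation, we need bounded parameters and a search that reaches this situation from the empty graph.

**Definition 2 (Backbone model).** A *backbone* $\mathcal B$ is a rooted, connected, undirected graph of maximum degree three whose cycles are vertex-disjoint triangles. It has at least one triangle, and its *depth* $L$ is the distance from the root to the nearest one.

Orient each bridge away from the root. In each triangle, call the vertex nearest the root $W$ and the other two $U$ and $Y$. Orient the triangle as in Ex. 1, and add a new *side parent* $X\to Y$. Choose the parameters arbitrarily from the following intervals.

| Parameter | Interval |
|---|---|
| Weight of a bridge or of $W\to U$ | $[1.8,\,2]$ |
| Weight of $W\to Y$ | $[1,\,1.1]$ |
| Weight of $U\to Y$ or of $X\to Y$ | $[0.5,\,0.6]$ |
| Noise variance of a backbone vertex | $[0.45,\,0.5]$ |
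| Variance of a side parent | $[0.1,\,0.125]$ |

The DAG has maximum degree at most four, and almost every choice of parameters is faithful to it. Let $\mathcal E_0$ be the MEC consisting of the undirected backbone and the isolated side parents.

From now on, $L$ exceeds an absolute constant, and $K$ is a sufficiently large absolute constant. We consider penalties with
$$K\log p\le\lambda\le n/K.\tag{$\star$}$$
BIC satisfies $(\star)$ when $n\ge p^{2K}$. The penalty $\lambda=K\log p$ satisfies it when $n\ge K^2\log p$.

**Theorem 1 (Success of GES).** *For every backbone model, under $(\star)$, GES returns the true MEC with probability at least $1-1/p$.*

### 3.3 Failure of ConservativeInsert

**Theorem 2 (Failure of ConservativeInsert).** *For every backbone model, if $(\star)$ holds and $n\le3^L$, then LGES with ConservativeInsert returns $\mathcal E_0$ with probability at least $1-1/p$. It thus misses the edge of every side parent and orients no edge.*

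Take a path of length $L$ followed by $m$ triangles, with a bridge from each $Y$ to the next $W$. Then $p=L+4m$. With $L=4m$, LGES misses $p/8$ edges up to $n=3^{p/2}$. With $m=1$, it fails up to $n=3^{p-4}$.

The most accurate variant in [4] is LGES+. It forces the deletion of an edge, searches again with that adjacency forbidden, and accepts the result if the score improves.

**Proposition 2 (Restarts).** *For the model above with $m=1$, suppose $(\star)$ holds and $K(p^3+\lambda p)\le n\le3^{p-4}$. Then LGES+ with ConservativeInsert returns $\mathcal E_0$ with probability at least $1-2/p$.*

The triangles and intervals in Def. 2 ensure that GES is exact. The failure of ConservativeInsert does not depend on them.

**Proposition 3 (Random weights).** *Take a directed path on $2m$ vertices, and give each of the last $m$ its own extra parent, so that $p=3m$. Independently draw weights uniformly from $[-2,-0.5]\cup[0.5,2]$ and noise variances uniformly from $[0.1,0.5]$. There is an absolute $c>0$ such that the following holds for large $p$. If $(\star)$ holds and $n\le2^{cp}$, then LGES with ConservativeInsert leaves all $m$ extra parents isolated with probability at least $1-2/p$.*

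We make no claim of exact recovery by GES in Prop. 3.

## 4 How far can the veto be improved?

With one triangle, the outcome of every admissible search depends on a single decision.

**Proposition 4.** *Consider a backbone model with one triangle, and suppose $(\star)$ holds and $n\le3^L$. With probability at least $1-1/p$, every admissible search reaches $\mathcal E_0$, and returns the true MEC if and only if its rule retains $(X,Y)$ there.*

### 4.1 Choosing a better DAG

Call a choice of DAG *data-independent* if it uses only the current MEC and fresh randomness. This includes both options discussed in [4]: the Dor–Tarsi procedure and uniform sampling. Let the *spider* be a triangle with a path of length $L$ attached to each corner. With a side parent, it has $p=3L+4$ vertices.

**Theorem 3 (Failure of SafeInsert).** *For every data-independent choice of DAG, the spider can be rooted and labeled so that the following holds for all parameters in Def. 2. If $(\star)$ holds and $n\le3^{(p-4)/3}$, then LGES with SafeInsert returns a wrong MEC with probability at least $1/3-1/p$. For a deterministic choice, this probability is at least $1-1/p$.*

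### 4.2 Choosing a better test

One could instead confirm each veto with a more careful test. Say that a rule has *power* $\beta$ at sample size $n$ if the following holds for every MEC and every Gaussian distribution faithful to a DAG of maximum degree at most four. Each ordered pair that has a valid insertion of gain exactly zero is discarded with probability at least $\beta$.

**Theorem 4 (Power forces failure).** *Consider a backbone model with one triangle, and suppose $(\star)$ holds and $n\le3^L$. Every admissible search whose rule has power $\beta$ returns a wrong MEC with probability at least*
$$\beta-\frac1p-\sqrt{n\,3^{-L}}.$$

Prop. 4 also shows what a rule can give up to succeed on these models. It suffices never to discard a pair whose best insertion raises the score by more than $\lambda$. Such a rule can still veto weak insertions, but it lets strong ones through even when an exact independence holds.

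### 4.3 An upper bound

**Theorem 5.** *For every $M$ there is a constant $K_M$ with the following property. Take any DAG with $p$ vertices and $e$ edges. Independently draw its weights from $[-2,2]$ and its noise variances from $[0.1,0.5]$, with densities at most $M$. If $n\ge2^{K_M(p+e)}$, then LGES with SafeInsert and BIC returns the true MEC with probability at least $1-2/p$, however its DAGs are chosen.*

Uniform draws from the intervals of Def. 2 meet these conditions. So for this kind of random model with $O(p)$ edges, the worst-case sample size beyond which SafeInsert succeeds with probability $0.9$ is $2^{\Theta(p)}$, for every data-independent choice of DAG.

## 5 Conclusions

We constructed sparse models with bounded, untuned parameters on which LGES needs exponentially more samples than GES. GES can insert a true edge when one valid conditioning set reveals it, whereas a veto can lose the edge when one conditioning set hides it. A data-independent choice of DAG does not prevent this, and neither does a better test of guaranteed power. A finite-sample comparison in favor of LGES must therefore exclude models like ours or limit the veto.

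# Appendices

## A Background and related works

### A.1 Definitions and previous results

**Equivalence [1, 16].** Two DAGs are equivalent exactly when they have the same skeleton and v-structures. An edge $A\to B$ is *covered* if $\mathrm{Pa}_B=\mathrm{Pa}_A\cup\{A\}$. Reversing a covered edge preserves the MEC, and any two equivalent DAGs are connected by such reversals.

**DAGs without v-structures (see [5]).** In such a DAG, parent sets are cliques and $d$-separation is separation in the skeleton. Each component has one source, which is an ancestor of the rest. Any clique, in any order, can be placed first in an equivalent DAG.

**Generic faithfulness [14].** Almost every linear-Gaussian parameterization of a DAG is faithful to it.

**Sample covariances [17, Thm. 4.6.1, after whitening].** There is an absolute $K_0$ with the following property. For a nondegenerate centered Gaussian in dimension $k$, and for $s\ge1$ and $n\ge K_0(k+s)$, with probability at least $1-2\exp(-s)$,
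$$(1-\varepsilon)\Sigma\preceq\hat\Sigma\preceq(1+\varepsilon)\Sigma,\qquad \varepsilon=K_0\sqrt{(k+s)/n}.\tag{1}$$

### A.2 Related works

**Restricted searches.** The closest earlier result is by Nandy et al. [9], who show that restricting GES to the true skeleton can make it inconsistent. They also prove high-dimensional consistency for GES and an adaptively restricted version, under strong faithfulness. Our separation concerns sample size, and it applies to SafeInsert, which is consistent. Kugler et al. [6] discuss how little pointwise consistency says about finite samples.

**Weak dependencies.** Methods that remove an edge after finding an independence are known to be vulnerable to unfaithful and deterministic relations [7]. Searching for the sparsest model needs weaker assumptions [11]. Uhler et al. [15] study how often random weights produce small partial correlations, and our proof of Thm. 5 uses their view of these correlations through polynomial minors. The two-point argument for Thm. 4 follows the idea of Robins et al. [13].

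**Other ingredients.** Reisach et al. [12] analyze the growth of variance along chains with random weights, which we use in Prop. 3. Misra et al. [8] show that learning an undirected Gaussian graph need not depend on the condition number. The first stage of our analysis is the data-processing argument familiar from Chow–Liu trees [3].

## B Discussion and examples

### B.1 Correct vetoes can also discard almost all the gain

In Ex. 1, the harmful veto mistakes a weak dependence for an independence. At a given state, however, even error-free vetoes can leave almost nothing to gain.

**Example 2.** Let $W$ and $X$ be independent, with variances $M^4$ and $M^2$. Let $Y=W+X+\epsilon$ and $Y'=Y+\epsilon'$, with independent standard normal noises. Consider the state $W-Y'-Y$, with $X$ isolated.

The insertion $(X\to Y'\mid W)$ has gain $\frac12\log(1+M^2/2)$. ConservativeInsert correctly discards $(X,Y')$ because $X\perp Y'\mid Y$, and $(X,W)$ because $X\perp W$. Every remaining gain is at most $\max\{I(X;Y),\,I(W;Y\mid Y')\}=O(M^{-2})$. ∎

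### B.2 Limitations

The hard models have exponentially large condition numbers, and we prove no separation for well-conditioned ones. The experiments in [4] use Erdős–Rényi graphs and normalize weights in nearly singular cases, so our results do not contradict them. We have not optimized constants or run experiments.

Thm. 3 concerns a single run and does not cover LGES+. Its data-independence assumption is necessary, since choosing the DAG that realizes the best insertion turns SafeInsert into the GES rule.

We do not claim that GES is always better. On the nearby distribution $Q$ in the proof of Thm. 4, GES is wrong with high probability when $(\star)$ holds and $n\ll3^L$. That distribution requires a source of exponentially large variance, so its parameters are not bounded.

## C Proofs

Below, $c$ denotes a positive absolute constant that may shrink from line to line. The *value* of an operator is the change it makes to the population log-likelihood per sample. An insertion's value is its gain.

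**Proof of Proposition 1.** It suffices to check one covered reversal. A reversal outside $\tau$ changes no term. For a covered edge $A\to B$ in $\tau$ with common parents $\mathbf S$, the two affected terms sum to $I(X;A,B\mid\mathbf S)$ both before and after. ∎

### C.1 Sampling error

Schur complements preserve (1), so every conditional covariance matrix satisfies it too. For $\varepsilon\le1/2$, it follows that
$$|\hat I-I|=O(\varepsilon),\qquad|\hat\rho-\rho|=O(\varepsilon),\tag{2}$$
whatever the condition number.Apply (1) to every set of five variables, with $s=7\log p$. The resulting event $\mathcal A$ has probability at least $1-1/p$. All states in Secs. C.3–C.4 have in-degree at most three, so $\mathcal A$ controls all their operators. On $\mathcal A$, condition $(\star)$ with $K$ large gives two facts.

- **(S1)** If two operators differ in value by at least $c$, the score ranks them accordingly. This includes comparisons with making no move.
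- **(S2)** An insertion of gain at most $1/n$ lowers the score.

The first holds because sampling error and penalty contribute $O(K^{-1/2})$ per sample. For the second, $\rho^2\le2I$, and so
$$n\hat I\le n\hat\rho^2\le2n\rho^2+O(\log p)\le4+O(\log p)<\lambda.$$

### C.2 Population quantities

A *block* of $\mathcal B$ is a bridge or a triangle. Removing the edges of a block splits $\mathcal B$ into *pieces*, one for each vertex of the block. For a triangle, the *branch* is the piece containing $Y$, together with the side parents of the other triangles in that piece.

Marginalizing a side parent only enlarges the noise of its child. Hence the backbone marginal is Markov to the undirected graph $\mathcal B$.

**Lemma 1.** *Every backbone model with large $L$ has the following properties.*

*(a) Adjacent backbone vertices satisfy $\rho^2(A,B)\ge0.74$ and $\mathrm{Var}(A\mid B)\le1$. Every backbone vertex has variance at least $1/30$ given any other variables.*

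*(b) An induced path $A_0-A_1-A_2$ of $\mathcal B$ satisfies $I(A_0;A_2)\ge\varphi(0.54)$ and $I(A_1;A_2\mid A_0)\ge c$.*

*(c) Two vertices of a triangle have squared partial correlation in $[0.16,0.44]$ given the third.*

*(d) In each triangle, $\varphi(0.04)\le g\le\varphi(0.1)$, both $g_W$ and $g_U$ lie in $[0.6g,\,0.85g]$, and $\delta\le3^{-L}$.*

*(e) A side parent has mutual information $g$ with all other variables together, $\delta$ with its triangle's branch, and zero with the other variables outside that branch.*

*Proof.* Each step along a shortest path from the root multiplies the variance by at least $1.8^2>3$. So $v=\mathrm{Var}(W)\ge0.45\cdot3^L$ in every triangle.

Write $w_{AB}$ for weights. Let $u$ be the noise variance of $U$, let $x=w_{XY}^2\mathrm{Var}(X)$, and let $N$ be $x$ plus the noise variance of $Y$. Set
$$r=w_{UY}\sqrt{u/N},\qquad t=\frac{w_{WY}}{w_{WU}}\sqrt{u/N},\qquad \eta=\frac{u}{w_{WU}^2v},\qquad \xi=\frac xN .$$
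Def. 2 gives $x\in[0.025,0.045]$, $N\le0.545$, $r,t\in[0.45,0.65]$ and $\xi\in[0.04,0.1]$. Also $\eta\to0$ as $L\to\infty$. Direct regression gives
$$\mathrm{Var}(Y\mid W)=N(1+r^2),\qquad \mathrm{Var}(Y\mid U)=N\Big(1+\frac{t^2}{1+\eta}\Big).\tag{3}$$

(a) On every backbone edge, the child has variance at most $1$ given the parent. The child also has the larger marginal variance. For $U\to Y$, this uses $w_{WY}+w_{UY}w_{WU}\ge w_{WU}$ and $N(1+r^2)\ge u$. So the parent has variance at most $1$ given the child.

On a bridge, $\rho^2/(1-\rho^2)\ge3.24\cdot0.45/0.5$, which gives $\rho^2\ge0.74$. On triangle edges, $\rho^2\to1$. Finally, each backbone diagonal entry of the full precision matrix is at most $(1+3\cdot4)/0.45<30$.

(b) The path is a Markov chain, so correlations multiply. This gives the first bound, and also
$$I(A_1;A_2\mid A_0)=\tfrac12\log\Big(1+\rho^2(A_1,A_2)\frac{\mathrm{Var}(A_1\mid A_0)}{\mathrm{Var}(A_1\mid A_2)}\Big)\ge c.$$

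(c) The precision matrix of $(W,U,Y)$ gives
$$\rho^2(U,Y\mid W)=\frac{r^2}{1+r^2},\quad \rho^2(W,Y\mid U)=\frac{t^2}{1+t^2+\eta},\quad \rho^2(W,U\mid Y)=\frac{(1-rt)^2}{(1+r^2)(1+t^2+\eta)}.\tag{4}$$
Each expression is monotone in $r$ and $t$. Checking the endpoints proves the claim for small $\eta$.

(d) We have $g=\varphi(\xi)$. By (3), each of $g_W,g_U$ equals $\varphi(\theta\xi)$ for some $\theta\in[0.7,0.85]$. Now use $\theta(1-\xi)\varphi(\xi)\le\varphi(\theta\xi)\le\theta\varphi(\xi)$. Also $\delta=\varphi(x/\mathrm{Var}(Y))\le3^{-L}$.

(e) The Markov blanket of $X$ is $\{W,U,Y\}$. The vertex $Y$ separates $X$ from the rest of the branch, and the other variables outside the branch are non-descendants of the source $X$. ∎

### C.3 Learning the backbone

**Lemma 2.** *Take a DAG without v-structures whose skeleton is a subgraph of $\mathcal B$. Every deletion, and every valid reversal of a non-covered edge, has value at most $-\varphi(0.16)$.*

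*Proof.* A deletion conditions on nothing or on the third vertex of a triangle, so Lemma 1(a,c) applies.

Now reverse a non-covered edge $A\to B$. Parent sets are cliques and the reversal creates no cycle, so $\mathrm{Pa}_B\setminus\{A\}\subsetneq\mathrm{Pa}_A$. Since triangles are disjoint, this forces $\mathrm{Pa}_B=\{A\}$ and $\mathbf S=\mathrm{Pa}_A\ne\emptyset$. The value is $I(A;B\mid\mathbf S)-I(A;B)$.

If $A$ separates $B$ from $\mathbf S$ in $\mathcal B$, this equals $-I(B;\mathbf S)\le-\varphi(0.54)$. Otherwise $\mathbf S$ is the third vertex of a triangle, and the value is at most $\varphi(0.44)-\varphi(0.74)<-\varphi(0.16)$. ∎

**Lemma 3.** *Under $(\star)$ and on $\mathcal A$, every admissible search reaches $\mathcal E_0$ using only insertions.*

*Proof.* We maintain that the side parents are isolated and that the rest of the state is an undirected spanning subgraph $F$ of $\mathcal B$, either a forest or connected. By Lemma 2 and (S1), only insertions can raise the score. Those involving a side parent have gain at most $\varphi(0.1)$. This is at most $\gamma-c$ for the gain $\gamma$ found in each case below.

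*Case 1: $F$ is a disconnected forest.* Call $(A\to B\mid\emptyset)$ a *join* if $AB$ is an edge of $\mathcal B$ between two components of $F$. Joins are valid in both directions and preserve the invariant. Let $\gamma\ge\varphi(0.74)$ be their largest gain.

Every valid insertion between the endpoints of a join conditions on at most one neighbor of its head. Its gain is at least $c$ by Lemma 1(a–c). An admissible rule therefore retains every join in some direction. By (S1), it suffices to show that every other backbone insertion $(A\to B\mid\mathbf S)$ has gain at most $\gamma-c$.

Suppose $\mathbf S=\emptyset$. Then $B$ is the source of its component, so $A$ lies in another component, and the two are non-adjacent in $\mathcal B$. The shortest path between them in $\mathcal B$ is a Markov chain with at least two edges. Read in a suitable direction, it has consecutive vertices $A_0,A_1,A_2$ with $A_1$ and $A_2$ in different components. Then
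$$I(A;B)\le I(A_0;A_2)=I(A_1;A_2)-I(A_1;A_2\mid A_0)\le\gamma-c.\tag{5}$$

Suppose $\mathbf S=\{D\}$, and split $\mathcal B$ at the block containing $BD$.

- If $A$ is in the piece of $D$, the gain is zero.
- If $A$ is in the piece of a third vertex $T$, the gain is at most $I(T;B\mid D)\le\varphi(0.44)$.
- If $A$ is in the piece of $B$, the gain is $I(A;B)-I(A;D)$. Here $A$ lies in another component of $F$, since otherwise it would be a descendant of $B$. If $A$ and $B$ are non-adjacent in $\mathcal B$, use (5). If they are adjacent, use $I(A;B)\le\gamma$ and $I(A;D)\ge\varphi(0.54)$.

*Case 2: $F$ is connected and $F\ne\mathcal B$.* Each missing edge $TB$ closes a path $T-D-B$. The only valid insertions between its endpoints condition on $\{D\}$, and they preserve the invariant. Their gain is at least $\varphi(0.16)$, so they are retained in some direction. Let $\gamma$ be the largest such gain.

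For any other backbone insertion $(A\to B\mid\mathbf S)$, the set $\mathbf S$ separates $A$ from $B$ in $F$. If it also does so in $\mathcal B$, the gain is zero.

Otherwise, take a path in $\mathcal B$ from $B$ to $A$ that avoids $\mathbf S$. It uses a missing edge whose opposite vertex $D$ lies in $\mathbf S$, since any other missing edge could be bypassed in $F$. As $B$ is adjacent to $D$ and all cycles are disjoint triangles, that edge is $TB$ for some $T$. Thus $\mathbf S=\{D\}$, and $A\ne T$ lies in the piece of $T$. By Lemma 1(a),
$$\rho^2(A,B\mid D)=\Big(1-\frac{\mathrm{Var}(T\mid A,D)}{\mathrm{Var}(T\mid D)}\Big)\rho^2(T,B\mid D)\le\frac{29}{30}\,\rho^2(T,B\mid D).$$
Since $\varphi$ is convex, the gain is at most $\frac{29}{30}\gamma\le\gamma-c$. ∎

### C.4 Attaching the side parents

In the remaining states, the backbone part lies in the MEC of $\mathcal B$, the side parents are sources, and no vertex has two side parents. The population log-likelihood is that of the DAG without side edges, plus one *side term* for each side edge $X\to Z$:
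$$I(X;Z\mid\mathrm{Pa}_Z\setminus\{X\})\le g.$$
This decomposition and bound still hold after a backbone edge is deleted or reversed. We work on $\mathcal A$ and start at $\mathcal E_0$, by Lemma 3.

**Proof of Theorem 1.** For a set $J$ of triangles, let $\mathcal E_J$ be the MEC of the true DAG with the side edges outside $J$ removed. Its v-structures force $\mathrm{Pa}_Y=\{W,U,X\}$ for each triangle in $J$.

No deletion or turn raises the score at $\mathcal E_J$. All side terms are maximal, so an operator that changes the backbone's MEC loses at least $\varphi(0.16)$ by Lemma 2. An edge that is covered in the backbone but not in the whole DAG points into some $Y$ from its triangle. Reversing it lowers that side term to $g_W$ or $g_U$, a loss of at least $0.15g$. Deleting or reversing a side edge loses at least $g-\delta$.

Insertions that involve no isolated side parent have gain zero, because the marginal of the other variables is Markov to $\mathcal E_J$.

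Now let $X$ be an isolated side parent. Insertions into $X$ have gain at most $\delta$. Every other family lies within $X$'s triangle, within the branch, or outside the branch. In the last two cases, an insertion from $X$ has gain at most $\delta$ by Lemma 1(e). In the first case, Ex. 1 and Lemma 1(d) bound the gain by $0.85g$, except for $(X\to Y\mid W,U)$. That insertion is valid and has gain $g$.

By (S1), GES adds one triangle to $J$ at each step. When $J$ contains them all, every insertion has gain zero, and GES stops by (S2). ∎

**Proof of Theorem 2.** At $\mathcal E_0$, insertions between backbone vertices have gain zero. Every ordered pair involving a side parent has a valid insertion with $\mathbf S=\emptyset$, because any vertex can be made a source. Its gain is at most $3^{-L}\le1/n$. By (S2), ConservativeInsert discards every pair. By Lemma 2, the search stops. ∎

**Proof of Proposition 4.** If $(X,Y)$ is retained, the proof of Thm. 1 applies. Suppose it is discarded.

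By (S2) and the same proof, only the pairs $(X,W)$ and $(X,U)$ can now supply an insertion. If both are discarded, the search stops at $\mathcal E_0$. Otherwise, their nonzero gains are at least $0.6g-\delta$ when $\mathbf S=\{Y\}$, and at most $0.4g$ when $\mathbf S$ has two vertices. So the search applies $(X\to Z\mid Y)$, where $\{Z,Z'\}=\{W,U\}$.

Call the result $\mathcal E_1$. Its v-structure $Y\to Z\leftarrow X$ forces the triangle order $Y,Z,Z'$. Let $\mathcal E_2$ be the MEC obtained by also adding $X\to Z'$. There $Y$ is still first in the triangle, and $W,U$ may follow in either order. We show that the only possible further move is from $\mathcal E_1$ to $\mathcal E_2$. Neither class joins $X$ and $Y$, so this completes the proof.

*Insertions involving $X$.* Apart from $X\to Z'$, each has gain at most $\delta$. Either its head is $X$, or its head's family lies entirely inside or entirely outside the branch.

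*Other insertions.* Consider $(A\to B\mid\mathbf S)$ with $A,B$ in the backbone. If $X\notin\mathbf S$, the gain is zero by the Markov property of the backbone. If $X\in\mathbf S$, then $B\in\{W,U\}$. Since $A$ is not a descendant of $B$, it lies in the piece of a triangle vertex that belongs to $\mathbf S$. That vertex separates $A$ from $X$ and the rest of the triangle, so the gain is again zero.

*Deletions and turns that change the backbone's MEC.* These lose at least $\varphi(0.16)$ on the backbone. In $\mathcal E_1$ there is one side term, and in $\mathcal E_2$ there are two with sum $g-\delta$. Their sum can rise by at most $g+\delta\le\varphi(0.1)+\delta$. The net value is at most $-c$.

*Turns that are covered only in the backbone.* One such turn moves the second vertex of the triangle ahead of $Y$. This lowers its side term from at least $0.6g-\delta$ to zero and leaves any other side term unchanged. The only other one exchanges $Z$ and $Z'$ in $\mathcal E_1$. It lowers the side term to at most $0.4g$.

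*Deletions and turns of side edges.* Each loses a side term of at least $0.15g$. A reversal gains nothing in return, since $I(X;W)=I(X;U)=0$.

By (S1) and (S2), all these operators lower the score. ∎

**Proof of Theorem 3.** The labeled class $\mathcal E_0$ is the same however the names $W,U,Y$ are assigned to the spider's corners. In the DAG chosen at $\mathcal E_0$, some corner is first in the triangle with probability at least $1/3$, or with probability one for a deterministic choice. Name that corner $Y$. Name the others $W$ and $U$, and put the root at the end of $W$'s path.

When $Y$ is first, its family lies in the branch. Adding $X\to Y$ then has gain at most $\delta$, so SafeInsert discards $(X,Y)$ by (S2). Apply Prop. 4. ∎

**Proof of Theorem 4.** Let $P$ be the true distribution, and define the Gaussian
$$Q_0=P(X)\,P(Y)\,P(\text{remaining variables}\mid X,Y).$$
Then $\mathrm{KL}(P\Vert Q_0)=\delta$. Under $P$, each piece is a Markov tree that is independent of everything else given its triangle vertex. So $Q_0$ is Markov to $\mathcal E_2$, which has maximum degree at most four. A small perturbation gives a distribution $Q$ faithful to $\mathcal E_2$ with $\mathrm{KL}(P\Vert Q)\le2\delta$.

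Under $Q$, the insertion $(X\to Y\mid\emptyset)$ at $\mathcal E_0$ has gain zero. The rule therefore discards $(X,Y)$ there with probability at least $\beta$. By Pinsker's inequality, the laws of the two samples differ in total variation by at most $\sqrt{n\delta}$. Under $P$, the rule thus discards the pair with probability at least $\beta-\sqrt{n3^{-L}}$. Apply Prop. 4. ∎

### C.5 Restarts, random weights and the upper bound

**Proof of Proposition 2.** We first show that every backbone edge $AB$ has $\rho^2(A,B\mid\mathbf S)\ge0.109$ for every $\mathbf S$.

Let $A\to B$ be a bridge with weight $w$, and let $\sigma^2$ be the noise variance of $B$. Given $\mathbf S$, the precision matrix of $(A,B)$ is
$$\begin{pmatrix}q+w^2/\sigma^2&-w/\sigma^2\\-w/\sigma^2&q'+1/\sigma^2\end{pmatrix}.$$
Here $q\le1/0.45$ comes from $A$'s side of the bridge. The contribution $q'$ from $B$'s side is largest when all variables there are observed, so $q'\le(4+1.21)/0.45$. Thus
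$$\rho^2=\frac{w^2}{w^2+q\sigma^2}\cdot\frac1{1+q'\sigma^2}\ge0.744\cdot0.147>0.109.$$

For triangle edges, conditioning outside the triangle replaces $v$ by a value of at least $0.45$, and may remove $x$ from $N$. We still have $r,t\in[0.45,0.65]$, and now $\eta\le0.35$. If $\mathbf S$ contains the third vertex, (4) gives $\rho^2\ge0.13$. If not, the child has variance at least $1.9$ given $\mathbf S$ and at most $1$ given also its parent, so $\rho^2>0.4$.

By Thm. 2, the first run returns $\mathcal E_0$. Any restart ends with some backbone edge $AB$ missing, so its result imposes $A\perp B\mid\mathbf S$ for some $\mathbf S$. Its log-likelihood is below that of the complete DAG by at least $n\hat I(A;B\mid\mathbf S)$.

Apply (1) and (2) with $k=s=p$, which fails with probability at most $1/p$. The restart's deficit is at least $n(\varphi(0.109)-O(\varepsilon))$. The deficit of $\mathcal E_0$ is at most $n(\varphi(0.1)+O(p\varepsilon))$, and its penalty is at most $\lambda p$. For $n\ge K(p^3+\lambda p)$, every restart is therefore rejected. ∎

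**Proof of Proposition 3.** A random weight satisfies $\mathbb E\log w^2>0.3$. The variance of a path vertex is at least $0.1$ times the product of the preceding squared weights. By Hoeffding's inequality and a union bound, the last $m$ vertices all have variance $2^{\Omega(p)}$, except with probability $2^{-\Omega(p)}$.

Each extra parent then has mutual information at most $1/n$ with every single variable, provided $c$ is small. At any undirected forest, ConservativeInsert discards all pairs involving these parents, as in Thm. 2.

The path marginal is a Markov chain. Its adjacent squared correlations are bounded below, and its variances given one neighbor are bounded above and below, by positive absolute constants. Without triangles, these are the only facts about the backbone used in Lemma 1(b), Lemma 2 and Case 1 of Lemma 3. With adjusted constants, those arguments show that the search builds the undirected path and then stops. ∎

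**Proof of Theorem 5.** Write the precision matrix as $\Omega=(\mathrm{Id}-\Lambda)^{\top}\Delta(\mathrm{Id}-\Lambda)$, where $\Lambda$ holds the weights and the diagonal matrix $\Delta$ holds the inverse noise variances. These $p+e$ parameters are independent, with densities at most $M$.

Fix a $d$-connected triple $(A,B,\mathbf S)$, and let $\mathbf R$ be the remaining variables. Then
$$|\rho(A,B\mid\mathbf S)|=\frac{|f|}{\sqrt{\det\Omega_{\mathbf RA,\mathbf RA}\,\det\Omega_{\mathbf RB,\mathbf RB}}},\qquad f=\det\Omega_{\mathbf RA,\mathbf RB}.$$
By Hadamard's inequality, the denominator is at most $\prod_i\Omega_{ii}\le10^p5^e$. By Cauchy–Binet, $f$ is an integer polynomial of degree at most two in each parameter. It is nonzero by generic faithfulness.

For a parameter $z$ and any complex $\zeta$, we have $\mathbb E|z-\zeta|^{-1/2}\le1+4M$. Factor $f$ in $z$ as its leading coefficient times at most two linear factors. By Cauchy–Schwarz, averaging $|f|^{-1/4}$ over $z$ gives at most $1+4M$ times the same power of that coefficient. The coefficient is again a nonzero integer polynomial, so induction gives
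$$\mathbb E|f|^{-1/4}\le(1+4M)^{p+e}.$$
Apply Markov's inequality and a union bound over at most $p^22^p$ triples. With probability at least $1-1/p$, every $d$-connected triple has $|\rho|\ge2^{-O_M(p+e)}$.

Now apply (1) and (2) with $k=s=p$. For $K_M$ large, every $d$-separated triple has $n\hat I=O(p)<\frac12\log n$, and every $d$-connected triple has $n\hat I>\frac12\log n$. All insertions and deletions thus have their sample-limit signs.

LGES terminates because its score strictly increases. At termination, no deletion raises the score, and neither does any edge addition to SafeInsert's chosen DAG. With sample-limit signs and faithfulness, the second condition makes the distribution Markov to the output. The first then forces the output to be the true MEC [2; 4, proofs of Thm. 1 and Prop. 2]. ∎
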